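\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\cS{\mathcal S}\def\cW{\mathcal W}\def\cY{\mathcal Y}\def\cA{\mathcal A}
\def\bE{\mathbb E}\def\bR{\mathbb R}\def\bQ{\mathbb Q}
\def\eps{\varepsilon}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning risk sensitive portfolios with proportional transaction costs:
polylogarithmic regret in bounded non-redundant i.i.d.\ markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

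\begin{document}
\maketitle

\begin{abstract}
We study long-only risk sensitive portfolio optimization with proportional transaction costs when the log-returns are bounded and i.i.d.\ and their law is unknown. Regret is the shortfall in the entropic utility of terminal log-wealth, relative to the best dynamic strategy for the true law. We construct a strategy whose regret after $n$ periods is $O(\ln^{13}n)$, for any number of assets and any risk parameter $\gamma\neq0$, provided that no asset is redundant at prices within the bid--ask spread. Without this condition its regret is $O(\sqrt n\ln^3n)$. No parametric model, density or mixing condition is assumed. For $\gamma<1$ we give non-redundant markets in which logarithmic regret is unavoidable. The key step shows that, under non-redundancy and for $\gamma<1$, the loss of a greedy policy is nearly quadratic in the Lipschitz constant of its Bellman residual. The results are statistical: the strategy is not computationally efficient.
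\end{abstract}

\section{Introduction}
A risk sensitive investor ranks a wealth process $(W_n)$ by the entropic utility
\[
\mu^\gamma(\ln W_n):=\tfrac1\gamma\ln\bE[W_n^\gamma],\qquad\gamma\neq0,
\]
or by its long-run time average. Pitera and Stettner \cite{PS} analysed this criterion for i.i.d.\ returns and proportional transaction costs. They described optimal strategies through a Bellman equation and found that independence can largely take the place of ergodic assumptions. Jelito and Stettner \cite{JS} removed the mixing condition that remained in the risk-averse case. In both papers the law $P$ of the returns is given. The numerical part of \cite{PS} mentions the case of an unknown law and refers to reinforcement learning for it.

Our aim is to find out how much is lost by not knowing $P$. We measure the loss of a strategy $\pi$ with the investor's own criterion:
\begin{equation}\label{eq:regret}
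\Reg_n^\gamma(\pi,P):=\sup_{\pi'}\mu^\gamma(\ln W^{\pi'}_n)-\mu^\gamma(\ln W^\pi_n).
\end{equation}
The supremum runs over all dynamic strategies, including those designed for $P$.

Without costs the optimal weights are constant, so the pathwise bound for universal portfolios \cite{Cov,CO} gives regret at most $\frac{d-1}2\ln n+O(1)$ for $d$ assets and every $\gamma$. Costs create two obstacles. First, the optimal no-trade region depends on the whole law $P$ through a nonsmooth fixed point equation, so there is no finite-dimensional family of policies to average over. Second, for $\gamma\ne0$ the expectations in \eqref{eq:regret} are dominated by exponentially unlikely paths. On those paths the observed returns do not look like a sample from $P$, so a good estimator does not by itself give small regret.

We assume that log-returns are bounded. For the fast rates we also assume that no asset is redundant at prices within the spread; this is condition \eqref{B.2} below. For $\gamma<1$, $\gamma\ne0$, our results are the following.
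\begin{enumerate}
\item There is a strategy with regret $O(\ln^{13}n)$ under \eqref{B.2} and $O(\sqrt n\ln^3n)$ without it (Theorem~\ref{th:main}). The exponents do not depend on $d$. A single strategy achieves this for all $\gamma\neq0$ at once (Corollary~\ref{cor:all}).
\item From $N$ historical returns one can compute a stationary policy whose long-run value is, with high probability and under \eqref{B.2}, within $O(N^{-1}\ln^{10}N)$ of the optimum (Theorem~\ref{th:offline}).
\item Under \eqref{B.2}, if the Bellman residual is $\eps$-Lipschitz, then the greedy policy loses only $O(\eps^2\ln^6(1/\eps))$ per period (Theorem~\ref{th:stability}). The usual span estimate gives $O(\eps)$.
\item On a class of bounded markets satisfying \eqref{B.2}, every strategy has worst-case regret at least $(\frac{d-1}2-o(1))\ln n$ (Theorem~\ref{th:lower}).
\end{enumerate}
Thus, on the markets covered, complete ignorance of the law costs no more than ignorance of finitely many parameters, up to logarithmic factors.

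Earlier work on learning with costs mostly concerns the growth criterion $\gamma=0$. Blum and Kalai \cite{BK} compete with constant rebalanced portfolios, which can be far from optimal under costs, as the examples in \cite{PS} show. Iyengar and Cover \cite{IC} treat horse races. Threshold policies for two assets are studied in \cite{Iye,TK}. The preprint \cite{Stat} converts the mean square error of a parameter estimate into a bound on trading regret. In risk sensitive reinforcement learning, see e.g.\ \cite{FYW}, regret is a sum of conditional losses over episodes, so the second obstacle does not arise. We know of no earlier rate for \eqref{eq:regret} with costs and a nonparametric unknown law.

The proofs adapt several known ideas. Lemma~\ref{lm:loss} is a value-loss inequality in the tradition of turnpike theory \cite{McK}. The block argument in Lemma~\ref{lm:mix} is related to couplings used for $g$-measures \cite{JOP}. The inner loop in Section~\ref{S:refine} is the recursive variance reduction of \cite{SARAH}, applied to Markov decision processes in \cite{JKSW,LBC}. Splitting capital among accounts goes back to \cite{Cov,BK}, and the lower bound follows a standard argument from universal coding \cite{Ris,YAV}. The new ingredients are the quadratic stability theorem, a sampling scheme that makes the residual small in the Lipschitz sense, and a way of using capital splitting to extract an i.i.d.\ sample from an atypical path.

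The logarithmic exponents are not optimized, and we do not know whether \eqref{B.2} is necessary for the fast rates. Unbounded log-returns are not covered.

Section~\ref{S:setup} sets up the problem. Section~\ref{S:sync} shows that optimal portfolios forget their starting point, and Section~\ref{S:stab} derives quadratic stability from this. Section~\ref{S:refine} treats learning from a historical sample and Section~\ref{S:split} treats learning while trading. Section~\ref{S:examples} contains examples, including the lower bound.

\section{Problem formulation}\label{S:setup}
Fix $d\ge2$ and cost rates $c,h\in(0,1)^d$ for purchases and sales. We write $x\cdot y$ for the pointwise product, $|x|$ for the $\ell^1$ norm, and $\cS$ for the unit simplex in $\bR^d$. Let $\Xi:=\prod_i[1-h_i,1+c_i]$. For vectors of holdings $X,Y\in\bR^d_+$ we write
\[
X\succeq Y\quad\text{if}\quad\ip{\xi}{X-Y}\ge0\ \text{ for all }\xi\in\Xi .
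\]
This says that $X$ can be exchanged for $Y$ after paying the costs and possibly discarding capital. The fraction of capital left after changing weights from $x\in\cS$ to $y\in\cS$ is therefore
\[
s(x,y)=\min_{\xi\in\Xi}\frac{\ip\xi x}{\ip\xi y};
\]
see \cite[Lemma 2.1]{PS} and \cite[Lemma 3.1]{JS}. The function $s$ is Lipschitz, satisfies $s(x,x)=1$, and takes values in $[\tilde s,1]$ for some $\tilde s>0$.

The gross returns $w_1,w_2,\dots$ are i.i.d.\ with law $P$. The initial weights $x_0\in\cS$ are given. A strategy $\pi$ chooses post-trade weights $y_t\in\cS$ as a Borel function of $w_1,\dots,w_t$. With $G(y,w):=y\cdot w/\ip yw$, the pre-trade weights, the wealth and the long-run value are
\[
x_{t+1}=G(y_t,w_{t+1}),\qquad W_n^\pi=\prod_{t<n}s(x_t,y_t)\ip{y_t}{w_{t+1}},\qquad
J(\pi)=\liminf_{n\to\infty}\tfrac1n\mu^\gamma(\ln W_n^\pi).
\]
We always assume that, for some $b>0$,
\begin{equation}\label{B.1}\tag{B.1}
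P\text{ is concentrated on }\cW:=[e^{-b},e^b]^d .
\end{equation}
For the fast rates we assume in addition that, for some $\nu>0$,
\begin{equation}\label{B.2}\tag{B.2}
\bE_P\big[\sigma(z\cdot w)^2\big]\ge\nu|z|^2\quad\text{for all }z\in\bR^d,\qquad\text{where }\sigma(z):=\min_{\xi\in\Xi}|\ip\xi z| .
\end{equation}

\begin{remark}[Non-redundancy]\label{rem:B2}
By compactness, \eqref{B.2} holds for some $\nu$ exactly when, for every long--short position $z\ne0$, either $z$ or $-z$ has a positive chance of a positive liquidation value after one period. Without costs this is linear independence of the returns. Since $\sigma(z\cdot w)\ge|\ip zw|-e^b|z|\max_i(c_i\vee h_i)$, linear independence implies \eqref{B.2} for small costs. For arbitrary costs it suffices that, for each $i$,
\begin{equation}\label{eq:dom}
P\Big[(1-h_i)w^{(i)}>\sum_{j\ne i}(1+c_j)w^{(j)}\Big]>0,
\end{equation}
where $w^{(i)}$ is the $i$th coordinate of $w$. To see this, choose $i$ maximizing $|z_i|$.
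\end{remark}

\begin{remark}[Capital splitting]\label{rem:split}
The relation $\succeq$ is preserved by sums and positive multiples. Suppose that capital is divided among self-financing accounts, which may later be subdivided proportionally. By induction on time, the strategy that holds the aggregate weights of the accounts has wealth at least equal to their total wealth.
\end{remark}

Except in Corollary~\ref{cor:all}, we fix $\gamma\in(-\infty,1)\setminus\{0\}$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on $d,c,h,b$, on $\gamma$ (locally uniformly), and on $\nu$ when \eqref{B.2} is assumed.

We write $\spn f:=\sup f-\inf f$, $\|Q-Q'\|:=\sup_A|Q(A)-Q'(A)|$, and $\KL$ for relative entropy. Pinsker's inequality states that $\KL(Q|Q')\ge2\|Q-Q'\|^2$. If $f$ is bounded, $P^f$ has $P$-density proportional to $e^{\gamma f}$, and $\KL(Q|P)<\infty$, then a direct calculation gives
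\begin{equation}\label{eq:gibbs}
\bE_Qf-\tfrac1\gamma\KL(Q|P)=\tfrac1\gamma\ln\bE_Pe^{\gamma f}-\tfrac1\gamma\KL(Q|P^f).
\end{equation}
This identity holds for any reference measure in place of $P$.

For $v\colon\cS\to\bR$ and $y\in\cS$ set
\[
\ell^v_y(w):=\ln\ip yw+v(G(y,w)),\qquad Mv(y):=\mu^\gamma(\ell^v_y),\qquad
dQ^v_y:=e^{\gamma(\ell^v_y-Mv(y))}\,dP .
\]
Let $v,v'$ be $C$-Lipschitz. By \eqref{B.1}, the maps $G$ and $\ell^v_y(w)$ are $C$-Lipschitz in $(y,w)$. Hence $Mv$ is $C$-Lipschitz, and the density of $Q^v_y$ lies in $[\kappa,C]$ and is $C$-Lipschitz in $y$. Bounding $\KL$ by the $\chi^2$ divergence, we get
\begin{equation}\label{eq:KL}
\KL(Q^v_y|Q^v_{y'})\le C|y-y'|^2,\qquad\KL(Q^v_y|Q^{v'}_y)\le C\spn(v-v')^2 .
\end{equation}

For $\gamma<0$ the next lemma is due to \cite{JS}. Their Schauder argument works for all $\gamma<1$, and we recall it.

\begin{lemma}\label{lm:bellman}
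There are $\lambda\in[-C,C]$ and a $C$-Lipschitz function $v_*\colon\cS\to[-C,C]$ such that
\begin{equation}\label{eq:bellman}
\lambda+v_*(x)=\max_{y\in\cS}\big[\ln s(x,y)+Mv_*(y)\big],\qquad x\in\cS,
\end{equation}
and $V(X):=|X|e^{v_*(X/|X|)}$ is concave and nondecreasing for $\succeq$. Moreover,
$|\sup_\pi\mu^\gamma(\ln W^\pi_n)-n\lambda|\le C$ and $\sup_\pi J(\pi)=\lambda$.
\end{lemma}

\begin{proof}
Consider the concave, positively homogeneous, $\succeq$-nondecreasing functions $V\colon\bR^d_+\to\bR_+$ that equal $1$ at the barycentre of $\cS$. They satisfy $V(x)\ge s(x,x')V(x')$ on $\cS$, so their logarithms are uniformly bounded and uniformly Lipschitz there. Hence they form a nonempty convex compact subset of $C(\cS)$. A power mean with exponent below $1$ is concave, increasing and homogeneous. Thus the map sending $V$ to
\[
X\mapsto\max_{Y\preceq X}\big(\bE_P[V(Y\cdot w)^\gamma]\big)^{1/\gamma},
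\]
followed by normalization, sends this set continuously into itself. A fixed point gives \eqref{eq:bellman}. The last two claims follow by iterating \eqref{eq:bellman} with the tower property of $\mu^\gamma$.
\end{proof}

We fix a Borel maximizer $\varphi_*$ in \eqref{eq:bellman}, write $Q_y:=Q^{v_*}_y$, and define the loss of a trade by
\[
\Delta(x,y):=\lambda+v_*(x)-\ln s(x,y)-Mv_*(y)\in[0,C].
\]
We will need returns that are not i.i.d. A \emph{controlled process} is an adapted sequence $(x_t,y_t,w_t)$ on a filtered standard Borel probability space, with $x_0$ deterministic and $x_{t+1}=G(y_t,w_{t+1})$. The conditional law of $w_{t+1}$ given the past is denoted by $Q_t$ and is required to have a bounded $P$-density.

\section{Synchronization of optimal portfolios}\label{S:sync}
Throughout this section we assume \eqref{B.2}. We first compare an arbitrary trade with an optimal trade made from another position.

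\begin{lemma}\label{lm:loss}
There is a Borel function $\Psi$ on $\cS^2$ with $0\le\Psi(x,x')\le C|x-x'|$ and the following property. For all $x,x',y\in\cS$, for $y'=\varphi_*(x')$, and for every probability measure $Q$ on $\cW$,
\[
\bE_Q\Psi\big(G(y,w),G(y',w)\big)+|y-y'|^2\le\Psi(x,x')+C\Delta(x,y)+C\|Q-Q_y\|^2 .
\]
\end{lemma}

\begin{proof}
Since $V$ is concave and Lipschitz, the limit $V'(X';X):=\lim_{\eta\downarrow0}\eta^{-1}(V(X'+\eta X)-V(X'))$ exists. It is homogeneous of degree $0$ in $X'$ and of degree $1$ in $X$. Put
\[
A(x,x'):=\ln\frac{V'(x';x)}{V(x)} .
\]
Superadditivity of $V$ gives $A\ge0$. Comparing $x'+\eta x$ with $(1+\eta)x'$ gives $A(x,x')\le C|x-x'|$. Abbreviate $A=A(x,x')$ and $\Delta=\Delta(x,y)$, and define the following functions of $w$:
\[
A_+:=A(G(y,w),G(y',w)),\qquad U_y:=\ln V(y\cdot w)-Mv_*(y),\qquad Z:=U_y-U_{y'}+A_+-A-\Delta .
\]
Then $|Z|\le C$ and $dQ_y=e^{\gamma U_y}dP$.

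First, we derive an Euler inequality. Let $Y=s(x,y)y$ and $Y'=s(x',y')y'$. Since $x'+\eta x\succeq Y'+\eta Y$, the Bellman equation gives
\[
e^\lambda V(x'+\eta x)\ge\big(\bE_P\big[V((Y'+\eta Y)\cdot w)^\gamma\big]\big)^{1/\gamma},\qquad\eta\ge0,
\]
with equality at $\eta=0$. We differentiate at $\eta=0$, using dominated convergence and the identities
\[
V(Y'\cdot w)=e^{\lambda+U_{y'}}V(x'),\qquad V'(Y'\cdot w;Y\cdot w)=e^{\lambda-\Delta+U_y+A_+}V(x).
\]
The result is $\bE_{Q_{y'}}e^Z\le1$.

Second, let $u(z):=(e^{\gamma z}-1)/\gamma$. As $\gamma<1$, we have $u(z)\le e^z-1-\kappa z^2$ for $|z|\le C$. Hence $\bE_{Q_{y'}}u(Z)\le-\kappa\bE_PZ^2$, and so
\begin{equation}\label{eq:drift}
\bE_{Q_y}u(A_+)=\bE_{Q_{y'}}u(A+\Delta+Z)=u(A+\Delta)+e^{\gamma(A+\Delta)}\bE_{Q_{y'}}u(Z)\le u(A)+C\Delta-\kappa\bE_PZ^2 .
\end{equation}

Third, we bound $\bE_PZ^2$ from below. With the constant $\vartheta:=e^{A+\Delta+Mv_*(y)-Mv_*(y')}\in[\kappa,C]$, we have
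\[
\vartheta e^Z=V'(y'\cdot w;y\cdot w)/V(y'\cdot w).
\]
Let $\sigma=\sigma((y-\vartheta y')\cdot w)$. If $\sigma>0$, then $\ip{\xi}{(y-\vartheta y')\cdot w}$ has constant sign on $\Xi$. If the sign is positive, then $\ip\xi{y\cdot w}\ge(\vartheta+\kappa\sigma)\ip\xi{y'\cdot w}$ for all $\xi\in\Xi$, and monotonicity of $V$ gives $\vartheta e^Z\ge\vartheta+\kappa\sigma$. If it is negative, we get $\vartheta e^Z\le\vartheta-\kappa\sigma$ in the same way. Thus $|Z|\ge\kappa\sigma$. Summing coordinates shows that $|1-\vartheta|\le|y-\vartheta y'|$, whence $|y-y'|\le2|y-\vartheta y'|$. Now \eqref{B.2} yields $\bE_PZ^2\ge\kappa|y-y'|^2$.

Finally, $0\le u(A_+)\le C|y-y'|$. Replacing $Q_y$ by $Q$ on the left of \eqref{eq:drift} therefore costs at most $C|y-y'|\,\|Q-Q_y\|$. By Young's inequality, a large multiple of $u(A(\cdot,\cdot))$ has the required properties.
\end{proof}

Let $\bQ^x$, with expectation $\bE^x$, be the law of the controlled process with $x_0=x$, $y_t=\varphi_*(x_t)$ and $Q_t=Q_{y_t}$. For $e\colon\cS\to\bR$ set
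\[
H_ke(x):=\bE^x\sum_{t<k}e(y_t).
\]
The next lemma takes the place of a mixing assumption.

\begin{lemma}\label{lm:mix}
If $e$ is $1$-Lipschitz and $n\ge2$, then $\Omega:=\max_{k\le n}\spn H_ke\le C\ln^2n$.
\end{lemma}

\begin{proof}
Run the policy $\varphi_*$ from $x$ and from $x'$ on the same returns. Put $\delta_t:=|y_t-y_t'|$ and $S_t:=\sum_{i\ge t}\bE^x\delta_i^2$. Lemma~\ref{lm:loss} gives $S_0\le C|x-x'|$ and
\[
S_{t+1}\le\bE^x\Psi(x_{t+1},x'_{t+1})\le C\bE^x\delta_t\le C\sqrt{S_t-S_{t+1}} .
\]
If $S_{t+1}>0$, then considering the cases $S_{t+1}\ge S_t/2$ and $S_{t+1}<S_t/2$ shows that $1/S_{t+1}-1/S_t\ge\kappa$. Hence $S_t\le C/(t+1)$.

Cut $\{0,\dots,n-1\}$ into consecutive blocks $B_0,B_1,\dots$ of length $m$, the last possibly shorter. Apply the Cauchy--Schwarz inequality to each group $2^i\le j<2^{i+1}$. Since $2^iS_{2^im}\le C/m$, we get
\begin{equation}\label{eq:blocks}
\sum_j\Big(\sum_{t\in B_j}\bE^x\delta_t^2\Big)^{1/2}\le C|x-x'|^{1/2}+\frac{C\ln n}{\sqrt m}.
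\end{equation}
The case $m=1$ gives $\sum_{t<n}\bE^x\delta_t\le C\ln n$.

By \eqref{eq:KL}, the chain rule and Pinsker's inequality, the laws of $(w_1,\dots,w_m)$ under $\bQ^x$ and $\bQ^{x'}$ are at distance at most $C(\sum_{t<m}\bE^x\delta_t^2)^{1/2}$. For $m\le k\le n$, the function $\sum_{t<m}e(y'_t)+H_{k-m}e(x'_m)$ of these returns has span at most $2m+\Omega$. Therefore
\[
H_ke(x)-H_ke(x')\le\bE^x\Big[\sum_{t<m}\delta_t+H_{k-m}e(x_m)-H_{k-m}e(x'_m)\Big]+C(2m+\Omega)\Big(\sum_{t<m}\bE^x\delta_t^2\Big)^{1/2}.
\]
The same holds for a shorter block. We iterate this inequality, using the Markov property of $(x_t,x_t')$ and Jensen's inequality, and then apply \eqref{eq:blocks}. Take $m=\lceil C\ln^2n\rceil$ with $C$ large, and a small constant $\eta_0>0$. We obtain
\begin{equation}\label{eq:close}
H_ke(x)-H_ke(x')\le C\ln^2n+\Omega/2\qquad\text{if }|x-x'|\le\eta_0,\ k\le n .
\end{equation}

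Now let $x,x'$ be arbitrary. Since $\bE^x|x_t-x'_t|\le C\sqrt{S_{t-1}}$, there is a constant $t_0$ for which the event $\{|x_{t_0}-x'_{t_0}|\le\eta_0\}$ has $\bQ^x$-probability at least $1/2$. The laws of the first $t_0$ returns under $\bQ^x$ and $\bQ^{x'}$ have mutually bounded densities. So both dominate a common measure, carried by this event, whose mass is a constant $\beta>0$. Using \eqref{eq:close} on the common part, we get
\[
H_ke(x)-H_ke(x')\le2t_0+\beta(C\ln^2n+\Omega/2)+(1-\beta)\Omega .
\]
This is trivially true for $k\le t_0$ as well. Taking the supremum and using $\Omega\le2n<\infty$ completes the proof.
\end{proof}

\begin{proposition}\label{pr:key}
For a controlled process put $D_k:=\bE\sum_{t<k}\big[\Delta(x_t,y_t)+\|Q_t-Q_{y_t}\|^2\big]$. If $e$ is $1$-Lipschitz, $n\ge2$ and $k\le n$, then
\[
\Big|\bE\sum_{t<k}e(y_t)-H_ke(x_0)\Big|\le C\ln^2n\,\sqrt{kD_k}.
\]
\end{proposition}

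\begin{proof}
Run $\varphi_*$ from $x'_0=x_0$ on the same returns. Lemma~\ref{lm:loss} gives $\bE\sum_{t<k}|y_t-y'_t|^2\le CD_k$, so replacing $y_t$ by $y'_t$ costs at most $C\sqrt{kD_k}$. By telescoping,
\[
\bE\sum_{t<k}e(y'_t)-H_ke(x_0)=\bE\sum_{t<k}\int H_{k-t-1}e(G(y'_t,w))\,(Q_t-Q_{y'_t})(dw).
\]
It remains to use Lemma~\ref{lm:mix}, the bound $\|Q_t-Q_{y'_t}\|\le\|Q_t-Q_{y_t}\|+C|y_t-y'_t|$, and the Cauchy--Schwarz inequality.
\end{proof}

\section{Quadratic stability of the Bellman equation}\label{S:stab}
For a finite set $\cY\subset\cS$ and $F\colon\cY\to\bR$ define
\[
v_F(x):=\max_{y\in\cY}\big[\ln s(x,y)+F(y)\big],\qquad R_F(y):=Mv_F(y)-F(y).
\]
We call $R_F$ the residual. The \emph{greedy policy} $\varphi_F(x)$ is the first maximizer in a fixed ordering of $\cY$. For every $F$, the function $v_F$ is $C$-Lipschitz and $\spn v_F\le\ln(1/\tilde s)$. For $y=\varphi_F(x)$ we have $R_F(y)=\ln s(x,y)+Mv_F(y)-v_F(x)$, and in particular
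\begin{equation}\label{eq:crude}
|R_F(\varphi_F(x))|\le C .
\end{equation}
For a controlled process with $y_t=\varphi_F(x_t)$, apply \eqref{eq:gibbs} to $\ell^{v_F}_{y_t}$ and telescope $v_F$. This gives
\begin{equation}\label{eq:perf}
\bE\Big[\ln W_n-\frac1\gamma\sum_{t<n}\KL(Q_t|P)\Big]\ge\bE\sum_{t<n}\Big[R_F(y_t)-\frac1\gamma\KL(Q_t|Q^{v_F}_{y_t})\Big]-C .
\end{equation}

\begin{definition}
Let $0<\eps\le1/2$. We call $F$ an \emph{$\eps$-solution} if every point of $\cS$ is within $\eps^2$ of $\cY$ and
\[
|R_F(y)-R_F(y')|\le\eps|y-y'|+\eps^2,\qquad y,y'\in\cY .
\]
\end{definition}

\begin{proposition}\label{pr:stab}
Let $F$ be an $\eps$-solution.
\begin{enumerate}
\item[(i)] We have $\lambda-R_F\le C\eps$ on $\cY$.
\item[(ii)] Under \eqref{B.2}, every controlled process with $y_t=\varphi_F(x_t)$ satisfies, for all $n$,
\[
\bE\sum_{t<n}\big(\lambda-R_F(y_t)\big)\le\frac1{2|\gamma|}\,\bE\sum_{t<n}\|Q_t-Q^{v_F}_{y_t}\|^2+C(1+n\eps^2)\ln^6(1/\eps).
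\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $v:=v_F$, $f:=v-v_*$, $\eta:=\spn f$ and $g:=\lambda-R_F$. For $y\in\cY$ let $f_+(w):=f(G(y,w))$ and $\hat\Delta(x,y):=v(x)-\ln s(x,y)-F(y)\ge0$. The definitions give
\begin{equation}\label{eq:f}
f(x)=g(y)-\Delta(x,y)+\hat\Delta(x,y)+\Theta(y),\qquad\Theta(y):=Mv(y)-Mv_*(y)=\tfrac1\gamma\ln\bE_{Q_y}e^{\gamma f_+}.
\end{equation}
By \eqref{eq:gibbs} and Jensen's inequality,
\begin{equation}\label{eq:theta}
\Theta(y)=\bE_{Q^v_y}f_+-\tfrac1\gamma\KL(Q^v_y|Q_y),\qquad\gamma\big(\Theta(y)-\bE_{Q_y}f_+\big)\ge0 .
\end{equation}
Let $\bar\varphi(x)$ be a point of $\cY$ nearest to $\varphi_*(x)$, so that $\Delta(x,\bar\varphi(x))\le C\eps^2$. At a minimum point $x$ of $f$, \eqref{eq:f} gives $g(\bar\varphi(x))\le C\eps^2$. Since $\spn g\le3\eps$, part (i) follows.

For (ii), put $L:=\ln^2(1/\eps)$ and $e(z):=\min_{y\in\cY}[g(y)+\eps|z-y|]$. Then $e$ is $\eps$-Lipschitz and $|e-g|\le\eps^2$ on $\cY$. Below, $k\le\lceil\eps^{-2}\rceil$.

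\emph{Step 1: two auxiliary processes.} Start both from $x$. The process $(+)$ uses the policy $\varphi_F$, with $Q_t=Q^v_{y_t}$ if $\gamma>0$ and $Q_t=Q_{y_t}$ if $\gamma<0$. The process $(-)$ uses $\bar\varphi$, with $Q_t=Q_{y_t}$ if $\gamma>0$ and $Q_t=Q^v_{y_t}$ if $\gamma<0$. Summing \eqref{eq:f}, and using \eqref{eq:theta} and Pinsker's inequality, we get in all four cases
\[
\pm\Big(f(x)-\bE f(x_k^\pm)-\bE\sum_{t<k}e(y^\pm_t)\Big)\le-\kappa D^\pm_k+Ck\eps^2 .
\]
By Proposition~\ref{pr:key}, the expected sum differs from $H_ke(x)$ by at most $CL\eps(kD_k^\pm)^{1/2}$. Young's inequality gives
\begin{equation}\label{eq:pm}
\pm\big(f(x)-\bE f(x_k^\pm)-H_ke(x)\big)\le-\kappa D^\pm_k+CkL^2\eps^2 .
\end{equation}
Adding the two inequalities, and also using each one separately, we obtain
\begin{equation}\label{eq:DH}
D_k^\pm\le C(\eta+kL^2\eps^2),\qquad|H_ke(x)|\le\eta+CkL^2\eps^2 .
\end{equation}

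\emph{Step 2: $\eta\le CL^2\eps$.} Let $m=\lceil1/\eps\rceil$. Start $(+)$ at a maximum point of $f$ and $(-)$ at a minimum point. By \eqref{eq:pm} and Lemma~\ref{lm:mix},
\begin{equation}\label{eq:eta}
\eta\le\bE f(x^+_k)-\bE f(x^-_k)+CL^2\eps,\qquad1\le k\le m .
\end{equation}
The function $\tilde f(y):=\bE_{Q_y}f(G(y,w))$ is $C$-Lipschitz on $\cS$, and
$|\bE f(x_{t+1})-\bE\tilde f(y_t)|\le C\bE\|Q_t-Q_{y_t}\|$. Hence Proposition~\ref{pr:key} gives
\[
\Big|\frac1m\sum_{k=1}^m\bE f(x^\pm_k)-\frac1mH_m\tilde f(x^\pm_0)\Big|\le CL\sqrt{D^\pm_m/m}.
\]
Average \eqref{eq:eta} over $k$, and use \eqref{eq:DH} and $\spn H_m\tilde f\le CL$. We get
$\eta\le CL^2\eps+CL\sqrt{\eps(\eta+L^2\eps)}$, which implies the claim.

\emph{Step 3: an arbitrary greedy process.} Put $\Gamma:=\bE\sum_{t<k}g(y_t)$ and $I:=\bE\sum_{t<k}\|Q_t-Q^v_{y_t}\|^2$. By \eqref{eq:KL} and \eqref{eq:theta}, we have $\|Q^v_y-Q_y\|\le C\eta$ and
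\[
\Theta(y_t)\le\bE_{Q_t}f_++\eta\|Q_t-Q^v_{y_t}\|+C\eta^2 .
\]
Step 2 gives $\eta+k\eta^2\le CL^4$. Summing \eqref{eq:f} therefore yields $D_k\le\Gamma+C(I+L^4)$. On the other hand, Proposition~\ref{pr:key} and \eqref{eq:DH} give $\Gamma\le CL^2+CL\sqrt{D_k}$. Hence $D_k\le C(I+L^4)$, and
\[
\Gamma\le CL^3+CL\sqrt I\le\frac I{2|\gamma|}+CL^3 .
\]
To finish, cut $\{0,\dots,n-1\}$ into at most $1+n\eps^2$ blocks of length at most $\lceil\eps^{-2}\rceil$, and apply this bound conditionally on the past at the start of each block.
\end{proof}

\begin{theorem}\label{th:stability}
Let $\gamma<1$, $\gamma\neq0$, assume \eqref{B.1}, and let $F$ be an $\eps$-solution. Then $J(\varphi_F)\ge\lambda-C\eps$. If \eqref{B.2} also holds, then
\[
J(\varphi_F)\ge\lambda-C\eps^2\ln^6(1/\eps).
\]
\end{theorem}

\begin{proof}
For $\gamma<0$, let the returns follow the law with $P^{\otimes n}$-density proportional to $W_n^\gamma$. By \eqref{eq:gibbs} and the chain rule, the left side of \eqref{eq:perf} then equals $\mu^\gamma(\ln W_n)$. For $\gamma>0$, take $Q_t=Q^{v_F}_{y_t}$; the left side is then at most $\mu^\gamma(\ln W_n)$. In both cases
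$-\frac1\gamma\KL(Q_t|Q^{v_F}_{y_t})\ge\frac2{|\gamma|}\|Q_t-Q^{v_F}_{y_t}\|^2$. Apply Proposition~\ref{pr:stab}, divide by $n$ and let $n\to\infty$.
\end{proof}

\section{Iterative refinement approach}\label{S:refine}
We now compute an $\eps$-solution with $\eps$ close to $N^{-1/2}$ from $N$ independent observations of $P$. Condition \eqref{B.2} plays no role in the computation. Solving the empirical Bellman equation would use the same data in every iteration, and we could not control the resulting dependence. Our scheme uses each observation in a single step.

\begin{lemma}\label{lm:conc}
Let $f,f'$ be Borel functions on $\cW$ with spans at most $C$, and let $\delta:=\spn(f'-f)$. Let $\hat\mu^\gamma$ be the entropic utility under the empirical law of $m$ independent observations, and put
\[
\zeta:=\hat\mu^\gamma(f')-\hat\mu^\gamma(f)-\mu^\gamma(f')+\mu^\gamma(f).
\]
Then $|\bE\zeta|\le C\delta/m$, and $\ln\bE e^{u(\zeta-\bE\zeta)}\le Cu^2\delta^2/m$ for all $u\in\bR$.
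\end{lemma}

\begin{proof}
For $\tau\in[0,1]$ let $g_\tau\in[\kappa,C]$ be the $P$-density of $P^{f+\tau(f'-f)}$. Let $\psi_\tau:=f'-f-\bE_P[g_\tau(f'-f)]$, so that $|\psi_\tau|\le\delta$. Denoting sample means by a bar and differentiating in $\tau$, we get
\[
\zeta=\int_0^1\overline{g_\tau\psi_\tau}\,\big/\,\overline{g_\tau}\;d\tau .
\]
Changing one observation changes $\zeta$ by at most $C\delta/m$, so the second claim is the bounded differences inequality \cite{McD}. Since $\bE_P[g_\tau\psi_\tau]=0$, the integrand has mean $\bE[\overline{g_\tau\psi_\tau}\,(1/\overline{g_\tau}-1)]$. By the Cauchy--Schwarz inequality this is at most $C\delta/m$ in absolute value.
\end{proof}

Let $\cY:=\{y\in\cS:Ny\in\mathbb Z^d\}$ and
\[
m_1:=\lceil\log_2N\rceil,\quad m_2:=\Big\lfloor\frac{\sqrt N}{\ln^2N}\Big\rfloor,\quad
n_1:=\Big\lfloor\frac N{2m_1+2}\Big\rfloor,\quad n_2:=\Big\lfloor\frac N{2m_1m_2}\Big\rfloor,\quad\alpha:=\frac2{m_2}.
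\]
Unless $N\geq2$, $m_2\ge3$ and $n_1,n_2\ge1$, the procedure returns $F=0$. Otherwise, define $\Phi(F):=M((1-\alpha)v_F)$ on $\cY$. An \emph{empirical copy} of $\Phi$ is obtained by replacing $P$ with the empirical law of a fresh batch of observations.

The procedure keeps a pair $(F,E)$, in which $E$ estimates $\Phi(F)$. It starts with $F=0$ and $E=\tilde\Phi(0)$, where $\tilde\Phi$ is a copy with batch size $n_1$. It then performs the following round $m_1$ times.
\begin{enumerate}
\item Put $F_0:=F$ and $F_1:=E$. Using new copies $\hat\Phi_i$ with batch size $n_2$, compute
\[
F_{i+1}:=F_i+\hat\Phi_i(F_i)-\hat\Phi_i(F_{i-1}),\qquad i=1,\dots,m_2 .
\]
\item Using a new copy $\tilde\Phi$ with batch size $n_1$, replace $(F,E)$ by
\[
F':=F_{m_2},\qquad E':=E+\tilde\Phi(F')-\tilde\Phi(F).
\]
\end{enumerate}
The output is the last $F$. At most $N$ observations are used, and for fixed $d$ the number of operations is polynomial in $N$. The errors of the many small batches are discarded in step 2. Only those of the few large batches accumulate in $E-\Phi(F)$.

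\begin{theorem}\label{th:offline}
Let $\gamma<1$, $\gamma\ne0$, and assume \eqref{B.1}. For $N\ge C$, with probability at least $1-N^{-2}$, the output $F$ is an $\eps$-solution with $\eps=CN^{-1/2}\ln^2N$. On this event $J(\varphi_F)\ge\lambda-CN^{-1/2}\ln^2N$, and under \eqref{B.2},
\[
J(\varphi_F)\ge\lambda-C\,\frac{\ln^{10}N}N .
\]
Here $J(\varphi_F)$ is evaluated on new returns, with $F$ held fixed.
\end{theorem}

\begin{proof}
Consider one round and let $\rho:=\spn(E-F)$. Each empirical copy is monotone and satisfies $\hat\Phi(F+a)=\hat\Phi(F)+(1-\alpha)a$ for constants $a$. So it contracts spans by the factor $1-\alpha$. Hence, for all data,
\[
\spn(F_{i+1}-F_i)\le(1-\alpha)^i\rho,\qquad\spn(F'-F)\le m_2\rho .
\]
Define the errors
\[
\zeta:=\sum_{i=1}^{m_2}\big[(\hat\Phi_i-\Phi)(F_i)-(\hat\Phi_i-\Phi)(F_{i-1})\big],\qquad
\tilde\zeta:=(\tilde\Phi-\Phi)(F')-(\tilde\Phi-\Phi)(F).
\]
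Summing the recursion gives $E'-F'=F_{m_2+1}-F_{m_2}-\zeta+\tilde\zeta$.

Each copy is applied only to functions determined before its batch is drawn. We may therefore apply Lemma~\ref{lm:conc} conditionally, multiplying the exponential moment bounds in the case of $\zeta$. By Chernoff's bound, each of the following holds with probability at least $1-N^{-2d-3}$:
\begin{gather*}
|\zeta(y)|\le C\rho\Big(\sqrt{\frac{m_2\ln N}{n_2}}+\frac{m_2}{n_2}\Big)\le\frac{C\rho}{\ln N},\qquad
|\tilde\zeta(y)|\le Cm_2\rho\sqrt{\frac{\ln N}{n_1}}\le\frac{C\rho}{\ln N},\\
\big|(\tilde\Phi-\Phi)(F^\circ)(y)-(\tilde\Phi-\Phi)(F^\circ)(y')\big|\le C|y-y'|\sqrt{\frac{\ln N}{n_1}},\qquad F^\circ\in\{F,F'\}.
\end{gather*}
The last bound applies to the initial copy too. As $\#\cY\le(N+1)^{d-1}$, with probability at least $1-N^{-2}$ all these bounds hold in all rounds and for all $y,y'\in\cY$.

On this event $\spn(E'-F')\le(e^{-2}+C/\ln N)\rho\le\rho/2$ for large $N$. Initially $\rho\le C$, so the final pair satisfies $\spn(E-F)\le C/N$. Now write
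\[
R_F=\big(Mv_F-\Phi(F)\big)+\big(\Phi(F)-E\big)+(E-F).
\]
The first term equals $\int_{1-\alpha}^1\bE_{Q_y^{\tau v_F}}[v_F(G(y,w))]\,d\tau$, so it is $C\alpha$-Lipschitz in $y$. The second is a sum of $2m_1+1$ terms of the form $\pm(\tilde\Phi-\Phi)(F^\circ)$. Thus both have Lipschitz constants at most $CN^{-1/2}\ln^2N$. Every point of $\cS$ is within $d/N$ of $\cY$, so $F$ is an $\eps$-solution. The bounds on $J$ follow from Theorem~\ref{th:stability}.
\end{proof}

\section{Capital splitting approach}\label{S:split}
Theorem~\ref{th:offline} needs a sample from $P$, while the regret \eqref{eq:regret} is decided under a tilted law. We let many accounts record different sparse training sets. Under the tilted law, the accounts can be reweighted so that their records become exactly i.i.d. Because the records are sparse, the entropy cost of this reweighting is absorbed by the entropy term in \eqref{eq:perf}.

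Epoch $k\ge0$ consists of the $2^k$ times with $2^k-1\le t<2^{k+1}-1$. Partition $\cW$ into at most $C2^{dk}$ boxes of diameter at most $2^{-k}$. Let $\cA_k$ be the set of their centres, and let $P_k$ be the image of $P$ under rounding to these centres. Set
\[
p_k:=(k+2)^{-2},\qquad a_0:=(\tilde se^{-2b})^{|\gamma|},\qquad N_k:=\lfloor a_0p_k2^{k-1}\rfloor .
\]

During epoch $k$, each account follows its own greedy policy $\varphi_F$. At time $t$ it forms the function
\[
a_t(w):=\exp\big(-\gamma\ell^{v_F}_{y_t}(w)\big)\Big/\max_{w'\in\cW}\exp\big(-\gamma\ell^{v_F}_{y_t}(w')\big)\in[a_0,1].
\]
After observing $w_{t+1}$, the account is divided proportionally into accounts labelled by $o\in\{\mathrm{keep},\mathrm{skip}\}\cup\cA_k$. The proportions are
\[
r_t(\mathrm{keep}):=p_ka_t(w_{t+1}),\qquad r_t(z):=\frac{p_k2^{-k}}{\#\cA_k}\quad(z\in\cA_k),
\]
and the remainder goes to $\mathrm{skip}$. All new accounts inherit the records of their parent. The account labelled $\mathrm{keep}$ also records the rounded value of $w_{t+1}$, and the account labelled $z$ records $z$.

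At the end of the epoch, each account applies the procedure of Section~\ref{S:refine} to its first $N_k$ records from that epoch. It uses the output as $F$ in the next epoch. In epoch $0$, and whenever $N_k<2$ or there are too few records, it uses $F=0$ on the one-point set consisting of the barycentre.

We start with one account. Let $\hat\pi$ be the strategy that holds the aggregate weights of all accounts. It is deterministic and does not depend on $P$, $\nu$ or the horizon.

\begin{lemma}\label{lm:clean}
Fix an account and a time $t$ in epoch $k$, and let $\hat Q:=Q^{v_F}_{y_t}$. Suppose that $w_{t+1}$ has a law $Q$ equivalent to $P$. Put $\Lambda:=d\hat Q/dQ$ and $\mathsf h:=\bE_Q(\sqrt\Lambda-1)^2$. There are proportions $r'_t$, depending on $w_{t+1}$, such that:
\begin{enumerate}
\item[(i)] if the label is drawn from $r'_t$, then a record is made with probability at least $a_0p_k$, and given that it is made, it has law $P_k$;
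\item[(ii)] $\bE_Q\KL(r'_t|r_t)\le C\mathsf h/(k+2)+C2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=p_k\le1/4$. Let $B_z$ be the box with centre $z$, and define
\[
r'_t(\mathrm{keep}):=p\,a_t(w_{t+1})\,(\Lambda(w_{t+1})\wedge2),\qquad r'_t(z):=p\int_{B_z}a_t\,(\Lambda-2)^+\,dQ .
\]
These sum to at most $3p$, and the remainder goes to $\mathrm{skip}$. The value $z$ is recorded with probability $p\int_{B_z}a_t\,d\hat Q$. By the definition of $a_t$, the measure $a_t\,d\hat Q$ is a multiple of $P$, and its mass is at least $a_0$. This proves (i).

For (ii), note that $(\Lambda\wedge2-1)^2\le6(\sqrt\Lambda-1)^2$ and $(\Lambda-2)^+\le2(\sqrt\Lambda-1)^2$. In particular $\sum_zr'_t(z)\le2p\mathsf h$. Write
\[
\KL(r'_t|r_t)=\sum_o\Big[r'_t(o)\ln\frac{r'_t(o)}{r_t(o)}-r'_t(o)+r_t(o)\Big].
\]
Each summand is at most $(r'_t(o)-r_t(o))^2/r_t(o)$. The term for $\mathrm{keep}$ thus has mean at most $6p\mathsf h$. Since $r_t(\mathrm{skip})\ge1/2$ and $\mathsf h\le2$, the term for $\mathrm{skip}$ has mean at most $C(p\mathsf h+2^{-k})$. Since $\ln(1/r_t(z))\le C(k+2)$, the terms with $z\in\cA_k$ sum to at most $Cp(k+2)\mathsf h+2^{-k}$.
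\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\gamma<1$, $\gamma\ne0$. The strategy $\hat\pi$, constructed from $d,c,h,b,\gamma$ and $x_0$ alone, has the following properties for all $n\ge2$.
\begin{enumerate}
\item[(i)] For every law $P$ satisfying \eqref{B.1}, $\Reg^\gamma_n(\hat\pi,P)\le C\sqrt n\ln^3n$.
\item[(ii)] For every law $P$ satisfying \eqref{B.1} and \eqref{B.2}, $\Reg^\gamma_n(\hat\pi,P)\le C\ln^{13}n$.
\end{enumerate}
The constant depends only on $d,c,h,b,\gamma$ and, in (ii), on $\nu$.
\end{theorem}

\begin{proof}
For a sequence of labels $o=(o_1,\dots,o_n)$, let $r(o):=\prod_{t<n}r_t(o_{t+1})$. Let $W_n^o$ be the wealth produced from unit capital by the trades along this line of accounts. By Remark~\ref{rem:split},
\[
W^{\hat\pi}_n\ge\bar W:=\sum_or(o)W^o_n .
\]

\emph{Step 1: a joint law of returns and labels.} We generate one line of accounts together with the returns. Let $\hat Q_t:=Q^{v_F}_{y_t}$, where $F$ and $y_t$ belong to the current account. Given all earlier returns and labels, draw $w_{t+1}$ from a law $Q_t$ chosen as follows. For $\gamma<0$, it is the conditional law of $w_{t+1}$ given $w_1,\dots,w_t$ under the measure with $P^{\otimes n}$-density proportional to $\bar W^\gamma$. For $\gamma>0$, it is $\hat Q_t$. Then draw $o_{t+1}$ from the proportions $r'_t$ given by Lemma~\ref{lm:clean} for $Q=Q_t$. We write $\mathsf h_t$ for the corresponding value of $\mathsf h$, and $\bE$ for expectation under the joint law.

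We claim that
\begin{equation}\label{eq:var}
\mu^\gamma(\ln\bar W)\ge\bE\Big[\ln W^o_n-\frac1\gamma\sum_{t<n}\KL(Q_t|P)-\max\{1,1/\gamma\}\sum_{t<n}\KL(r'_t|r_t)\Big].
\end{equation}
Let $\gamma<0$. By \eqref{eq:gibbs}, the left side equals $\bE[\ln\bar W-\frac1\gamma\sum_t\KL(Q_t|P)]$. Since $Q_t$ does not depend on the labels, their conditional law given all returns is $r'(o):=\prod_tr'_t(o_{t+1})$. Jensen's inequality gives
\[
\ln\bar W\ge\sum_or'(o)\ln\frac{r(o)W^o_n}{r'(o)},
\]
and \eqref{eq:var} follows. For $0<\gamma<1$, concavity gives $\bar W^\gamma\ge\sum_or(o)(W^o_n)^\gamma$. Then \eqref{eq:var} follows from \eqref{eq:gibbs} on the joint space, with the reference measure built from $P$ and $r_t$.

\emph{Step 2: absorbing the cost of reweighting.} The Hellinger quantity $\mathsf h_t$ satisfies
\[
\|Q_t-\hat Q_t\|^2\le\mathsf h_t\le\min\{2,\KL(Q_t|\hat Q_t)\},
\]
and $Q_t=\hat Q_t$ for $\gamma>0$. So $-\frac1\gamma\KL(Q_t|\hat Q_t)\ge\mathsf h_t/|\gamma|$ in both cases. We apply \eqref{eq:perf} in each of the at most $C\ln n$ epochs, and use Lemma~\ref{lm:clean}(ii). With $k$ denoting the epoch of $t$, we get
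\[
\mu^\gamma(\ln\bar W)\ge\bE\sum_{t<n}\Big[R_F(y_t)+\Big(\frac1{|\gamma|}-\frac C{k+2}\Big)\mathsf h_t-C2^{-k}\Big]-C\ln n .
\]
The coefficient of $\mathsf h_t$ is at least $1/(2|\gamma|)$ outside a bounded number of epochs. Together with Lemma~\ref{lm:bellman}, this gives
\begin{equation}\label{eq:sum}
\Reg^\gamma_n(\hat\pi,P)\le\bE\sum_{t<n}\Big[\lambda-R_F(y_t)-\frac1{2|\gamma|}\|Q_t-\hat Q_t\|^2\Big]+C\ln n .
\end{equation}

\emph{Step 3: the policies are good.} Consider a completed epoch $k$. By Lemma~\ref{lm:clean}(i), each record has law $P_k$ given the past and given that a record is made at that step. Hence the successive records, continued by independent draws from $P_k$ after the epoch ends, are i.i.d.\ with law $P_k$. Their number within the epoch stochastically dominates a binomial variable with parameters $2^k$ and $a_0p_k$. So it is less than $N_k$ with probability at most $e^{-N_k/4}$.

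The law $P_k$ satisfies \eqref{B.1}, so the first claim of Theorem~\ref{th:offline} applies to it. Replacing $P_k$ by $P$ changes $R_F$ by at most $C2^{-k}\le C/N_k$. Consequently, for $k\ge C$ and with probability at least $1-CN_k^{-2}$, the function $F$ used in epoch $k+1$ is an $\eps_k$-solution for $P$, where
\[
\eps_k:=Ck^32^{-k/2}.
\]

\emph{Step 4: summation.} Condition on the past at the start of epoch $k+1$. By \eqref{eq:crude}, the exceptional event of Step 3 contributes at most $C2^kN_k^{-2}\le C$ to \eqref{eq:sum}. The initial epochs contribute at most $C$ in total. Outside the exceptional event, Proposition~\ref{pr:stab}(i) bounds the contribution of the epoch by $C2^k\eps_k\le Ck^32^{k/2}$. Under \eqref{B.2}, Proposition~\ref{pr:stab}(ii) bounds it by
\[
C(1+2^{k+1}\eps_k^2)\ln^6(1/\eps_k)\le Ck^{12}.
\]
Summing over $k\le\log_2n$ proves both claims.
\end{proof}

The strategy does not need to know $b$ or the investor's risk parameter either.

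\begin{corollary}\label{cor:all}
There is a strategy $\pi^\circ$, depending only on $d,c,h$ and $x_0$, with the following property. For every $\gamma\ne0$ and every law $P$ with bounded log-returns, $\Reg_n^\gamma(\pi^\circ,P)=O(\sqrt n\ln^3n)$. If $P$ also satisfies \eqref{B.2}, then $\Reg_n^\gamma(\pi^\circ,P)=O(\ln^{13}n)$.
\end{corollary}

\begin{proof}
Invest half of the capital in an equally weighted buy-and-hold portfolio. For $\gamma\ge1$, convexity gives $\bE[(W_n^\pi)^\gamma]\le\max_i\big(\bE_P[(w^{(i)})^\gamma]\big)^n$ for every $\pi$. So this half alone has bounded regret.

Divide the other half among the strategies of Theorem~\ref{th:main} with integer $b\ge1$ and risk parameters $i/j$, where $j\ge1$, $i<j$ and $i\ne0$ are integers. Use proportions that are a constant multiple of $(ijb)^{-2}$. For any strategy, $\ln W_n$ has span at most $Cn$, so $\mu^\gamma(\ln W_n)$ is $Cn^2$-Lipschitz in $\gamma$. Given $\gamma<1$, $\gamma\neq0$, and large $n$, choose $j=n^2$ and $i$ with $|i/j-\gamma|\le n^{-2}$. The corresponding account holds a fraction $n^{-O(1)}$ of the initial capital, which costs $O(\ln n)$. The claim follows from Remark~\ref{rem:split} and Theorem~\ref{th:main}, whose constants are locally uniform in $\gamma$.
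\end{proof}

\section{Examples}\label{S:examples}
The first example shows that \eqref{B.2} is compatible with atomic laws and large costs.

\begin{example}[A two-point market]
In the first numerical example of \cite{PS}, the returns are $(1.5,0.5)$ and $(0.6,1.8)$ with equal probabilities, and the costs are $c=(0.1,0.2)$, $h=(0.2,0.1)$. The one-step laws of the weights from different starting points are typically mutually singular, so the mixing condition of \cite{PS} fails. However, $0.8\cdot1.5>1.2\cdot0.5$ and $0.9\cdot1.8>1.1\cdot0.6$. Thus \eqref{eq:dom} holds, and all our fast rates apply.
\end{example}

The second example is a family of markets close to horse races. It shows that the bound in Theorem~\ref{th:main}(ii) cannot in general be improved beyond the power of the logarithm.

\begin{theorem}\label{th:lower}
Let $\gamma<1$, $\gamma\ne0$. For all $d\ge2$ and all cost rates there are $b,\nu>0$ with the following property. For every large $n$ and every strategy $\pi$, some law $P$ satisfying \eqref{B.1} and \eqref{B.2} has
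\[
\Reg^\gamma_n(\pi,P)\ge\frac{d-1}2\ln n-(d-1)\ln\ln n-C .
\]
\end{theorem}

\begin{proof}
There are $d$ outcomes. In outcome $j$, asset $j$ has gross return $1$ and every other asset has gross return $\delta$, where $\delta>0$ is small. Call this vector $w^j$. Until $\delta$ is fixed, constants do not depend on it. Let $\xi^j\in\Xi$ have $j$th coordinate $1-h_j$ and $i$th coordinate $1+c_i$ for $i\ne j$. The matrix $A_{ij}:=\xi^j_iw^j_i$ tends to $\operatorname{diag}(1-h)$ as $\delta\to0$. Hence, for small $\delta$,
\[
\psi(l,j):=(A^{-1}\xi^l)_j\in[\kappa,C].
\]

Let $j_1,j_2,\dots$ be the outcomes and put $j_0:=1$. For a strategy with pre-trade holdings $X_t$ and post-trade holdings $Y_t$, let $Z_t:=\ip{\xi^{j_t}}{X_t}$. This is comparable to $W_t$. If $j_{t+1}=j$, then $Z_{t+1}=(A^\top Y_t)_j$, and
\[
\sum_j\psi(j_t,j)(A^\top Y_t)_j=\ip{\xi^{j_t}}{Y_t}\le Z_t .
\]
So $S(j_1,\dots,j_n):=(Z_n/Z_0)\prod_{t=1}^n\psi(j_{t-1},j_t)$ has total mass at most $1$.

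For $\tau\in[1,2]^{d-1}\times\{1\}$ define a transition matrix and a law of outcomes by
\[
q_\tau(l,j):=\frac{\tau_j\,\psi(l,j)^{-\gamma/(1-\gamma)}}{\phi(l)},\qquad
P_\tau(j):=\rho_\tau\Big(\frac{\tau_j}{\phi(j)}\Big)^{1-\gamma},
\]
where $\phi(l)$ and $\rho_\tau$ are normalizing factors. All entries are at least $\kappa$. As in Remark~\ref{rem:B2}, the laws $P_\tau$ satisfy \eqref{B.2} with a common $\nu$ when $\delta$ is small. Let $q^n_\tau$ be the law of $n$ steps of the chain $q_\tau$ from $j_0$. Since
\[
P_\tau(j)\psi(l,j)^{-\gamma}=\rho_\tau\big(q_\tau(l,j)\phi(l)/\phi(j)\big)^{1-\gamma},
\]
every strategy satisfies, under $P_\tau$,
\begin{equation}\label{eq:renyi}
\mu^\gamma(\ln W_n)=\frac n\gamma\ln\rho_\tau+\frac1\gamma\ln\sum(q^n_\tau)^{1-\gamma}S^\gamma+O(1).
\end{equation}

Next we show that $S=q^n_\tau$ is attainable up to a constant factor. Consider the holdings
\[
Y_t:=Z_t\,(A^\top)^{-1}\big(q_\tau(j_t,j)/\psi(j_t,j)\big)_{j=1}^d .
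\]
They satisfy $\ip{\xi^{j_t}}{X_t-Y_t}=0$, and for small $\delta$ their coordinates lie in $[\kappa Z_t,CZ_t]$. For $t\ge1$, every coordinate of $X_t$ other than $j_t$ is at most $C\delta Z_t$. So, for small $\delta$, the vector $X_t-Y_t$ is negative in those coordinates and therefore positive in coordinate $j_t$. Hence $\xi^{j_t}$ minimizes $\ip\xi{X_t-Y_t}$ over $\Xi$, and the trade is self-financing. The initial trade costs a bounded factor. We now fix $\delta$ and put $b:=\ln(1/\delta)$. By \eqref{eq:renyi}, with $S$ corresponding to $\pi$,
\[
\Reg^\gamma_n(\pi,P_\tau)\ge-\frac1\gamma\ln\sum(q^n_\tau)^{1-\gamma}S^\gamma-C .
\]

Finally, take a grid of $m\ge(\sqrt n/\ln n)^{d-1}$ values of $\tau$ with spacing $\ln n/\sqrt n$. The ratio $q_\tau(1,j)/q_\tau(1,d)$ is a fixed multiple of $\tau_j$. By Azuma's inequality, the empirical transition frequencies from state $1$ identify the grid point with error probability at most $Ce^{-\kappa\ln^2n}$. So there are disjoint sets $B_\tau$ with $q_\tau^n(B_\tau^c)\le Ce^{-\kappa\ln^2n}$. One of them has $S(B_\tau)\le1/m$. For this $\tau$ and large $n$, H\"older's inequality gives
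\begin{align*}
\sum(q^n_\tau)^{1-\gamma}S^\gamma&\le m^{-\gamma}+q^n_\tau(B_\tau^c)^{1-\gamma}\le2m^{-\gamma}&&\text{if }0<\gamma<1,\\
\sum(q^n_\tau)^{1-\gamma}S^\gamma&\ge q^n_\tau(B_\tau)^{1-\gamma}S(B_\tau)^\gamma\ge\tfrac12m^{-\gamma}&&\text{if }\gamma<0 .
\end{align*}
In both cases the regret is at least $\ln m-C$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} A. Blum and A. Kalai, \emph{Universal portfolios with and without transaction costs}, Machine Learning, 35 (1999).
\bibitem{Cov} T. M. Cover, \emph{Universal portfolios}, Math. Finance, 1 (1991).
\bibitem{CO} T. M. Cover and E. Ordentlich, \emph{Universal portfolios with side information}, IEEE Trans. Inform. Theory, 42 (1996).
\bibitem{FYW} Y. Fei, Z. Yang, and Z. Wang, \emph{Risk-sensitive reinforcement learning with function approximation: a debiasing approach}, ICML, 2021.
\bibitem{Stat} \emph{From statistical risk to trading regret under transaction costs}, preprint, arXiv:2612.17402, 2026.
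\bibitem{Iye} G. Iyengar, \emph{Universal investment in markets with transaction costs}, Math. Finance, 15 (2005).
\bibitem{IC} G. Iyengar and T. M. Cover, \emph{Growth optimal investment in horse race markets with costs}, IEEE Trans. Inform. Theory, 46 (2000).
\bibitem{JS} D. Jelito and {\L}. Stettner, \emph{Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log L\'evy asset prices}, preprint, arXiv:2608.18676, 2026.
\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, \emph{Truncated variance reduced value iteration}, NeurIPS, 2024.
\bibitem{JOP} A. Johansson, A. \"Oberg, and M. Pollicott, \emph{Unique Bernoulli $g$-measures}, J. Eur. Math. Soc., 14 (2012).
\bibitem{LBC} J. Lee, M. Bravo, and R. Cominetti, \emph{Near-optimal sample complexity for MDPs via anchoring}, ICML, 2025.
\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics, Cambridge University Press, 1989.
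\bibitem{McK} L. W. McKenzie, \emph{Turnpike theory}, Econometrica, 44 (1976).
\bibitem{SARAH} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, \emph{SARAH: a novel method for machine learning problems using stochastic recursive gradient}, ICML, 2017.
\bibitem{PS} M. Pitera and {\L}. Stettner, \emph{Discrete-time risk sensitive portfolio optimization with proportional transaction costs}, Math. Finance, 33 (2023); arXiv:2201.02828.
\bibitem{Ris} J. Rissanen, \emph{Universal coding, information, prediction, and estimation}, IEEE Trans. Inform. Theory, 30 (1984).
\bibitem{TK} S. Tunc and S. S. Kozat, \emph{Optimal investment under transaction costs: a threshold rebalanced portfolio approach}, arXiv:1203.4156, 2012.
\bibitem{YAV} S. Yagli, Y. Altu\u{g}, and S. Verd\'u, \emph{Minimax R\'enyi redundancy}, IEEE Trans. Inform. Theory, 64 (2018).
\end{thebibliography}
\end{document}
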